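# State-Dependent Gaussian Broadcast Channels with Common Reconstruction: $K$ Receivers without Fading, and Two Receivers with Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends private messages over a real scalar Gaussian broadcast channel. An i.i.d. Gaussian state, known to it non-causally, is added to every output. Each receiver must decode its message and form a state estimate that the transmitter can reproduce exactly, a requirement called common reconstruction (CR). We determine the full trade-off between rates, squared-error distortions and power in two settings. The first has any number of receivers and no fading. The second has two receivers that share an i.i.d. fading gain, nonzero and of finite second moment, which all terminals know in advance. Layered Gaussian codes are optimal in both. The converses use optimal transport to re-couple the state with the received signal.

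## I. Introduction

Coding against a state known at the transmitter goes back to Gel'fand and Pinsker [1] and Costa [2]. Sutivong et al. [3] added state estimation at the receiver, and Steinberg [4] required the transmitter to know the estimate. Ramachandran [5] recently treated this CR problem for one receiver with fading, and proposed multi-user fading channels as a next step.

The multi-user problem has been unresolved even without fading. Ramachandran, Sreenivasan, Pillai and Prabhakaran [6] posed it for two receivers, with a message for the stronger one only. They gave inner and outer bounds, and observed that it helps to let the weaker receiver decode part of that message. The same configuration without CR is solved in [7]. There is no general single-letter formula to evaluate, since the bounds of [8] for degraded broadcast channels with state do not meet in general.

This paper solves the CR problem for $K$ receivers, each with its own message and distortion constraint (Theorem 1). This includes the problem of [6]. It also solves the two-receiver version of the fading model of [5], when the gain is shared and known in advance (Theorem 2).

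The difficulty is that a refinement layer for a strong receiver can be a function of the state and still act as noise for a weak receiver. A covariance bound of the single-user kind does not charge for this noise. However, the rates and distortions depend only on the *separate* conditional laws of the state and the noiseless output. Their joint law enters only through the power, as a correlation. We therefore replace it by the best coupling, and follow that coupling as noise is added.

Transport inequalities appear in other converses in [9], [10]. The lower bound in Lemma 5 below also follows from the dimensional evolution variational inequality [11], which is linked to integrated estimation error in [12]. We derive it from Talagrand's inequality, because that argument can be adapted to fading.

*Notations:* Logarithms are natural, and boldface letters are vectors in $\mathbb R^n$. We write $\operatorname{mmse}(\mathbf S|U)=\mathbb E\|\mathbf S-\mathbb E[\mathbf S|U]\|^2$. The symbol $\mathsf H$ denotes twice the differential entropy, less $\log 2\pi e$ per dimension. For independent Gaussian coordinates, $\mathsf H$ is the sum of the log-variances.

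## II. Channel Model and Key Results

Receiver $k\in\{1,\dots,K\}$ observes
$$Y_{k,i}=G_iX_i+S_i+Z_{k,i},\qquad i=1,\dots,n.$$
The gain, state and noise sequences are i.i.d. and mutually independent, with $S_i\sim\mathcal N(0,Q)$ and $Z_{k,i}\sim\mathcal N(0,N_k)$. We assume $Q>0$ and $N_1\ge\dots\ge N_K>0$, so receiver 1 is the weakest. We also assume $\mathbb P(G=0)=0$ and $\mathbb EG^2<\infty$. The messages $M_k$ are uniform, of rates $R_k\ge0$, and independent of each other and of these sequences.

**Definition 1.** An encoder maps $(M_1,\dots,M_K,\mathbf S,\mathbf G)$ to an input $\mathbf X$ and to estimates $\hat{\mathbf S}_k^{\rm enc}$. Decoder $k$ maps $(\mathbf Y_k,\mathbf G)$ to $(\hat M_k,\hat{\mathbf S}_k)$. The tuple $(R_1,\dots,R_K,D_1,\dots,D_K,P)$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some code has $\mathbb E\|\mathbf X\|^2\le n(P+\epsilon)$ and, for every $k$,
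$$\mathbb P(\hat M_k\ne M_k)\le\epsilon,\qquad \mathbb P(\hat{\mathbf S}_k\ne\hat{\mathbf S}_k^{\rm enc})\le\epsilon,\qquad \mathbb E\|\mathbf S-\hat{\mathbf S}_k\|^2\le n(D_k+\epsilon).$$

A *profile* is a pair of sequences
$$A_0\ge A_1\ge\dots\ge A_K\ge0,\qquad Q=d_0\ge d_1\ge\dots\ge d_K>0 .$$
Put $A_{K+1}=d_{K+1}=0$, $p_j=A_{j-1}-A_j$ and $\delta_j=d_{j-1}-d_j$. The layer rates, which may be negative, and the cost of the profile are
$$r_j=\frac12\log\frac{(A_{j-1}+N_j)\,d_j}{(A_j+N_j)\,d_{j-1}},\qquad 
\Pi=\sum_{j=1}^{K+1}\big(\sqrt{p_j}-\sqrt{\delta_j}\big)^2=A_0+Q-2\sum_{j=1}^{K+1}\sqrt{p_j\delta_j}.$$

**Theorem 1.** *Let $G\equiv1$ and let $K$ be arbitrary. A tuple with nonnegative rates is achievable if and only if some profile satisfies $\Pi\le P$ and*
$$\sum_{j\le k}R_j\le\sum_{j\le k}r_j,\qquad d_k\le D_k,\qquad k=1,\dots,K .$$

With fading, let the profile be a measurable function of $(G,\Theta)$, where $\Theta$ is an independent uniform time-sharing variable. We require $\mathbb E\log(Q/d_K)<\infty$. Let $\mathcal K$ be the convex set of real tuples for which some such function satisfies
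$$\mathbb E[\Pi/G^2]\le P,\qquad \sum_{j\le k}R_j\le\sum_{j\le k}\mathbb E r_j,\qquad \mathbb E d_k\le D_k,\qquad k=1,\dots,K. \tag{1}$$

**Theorem 2.** *Let $K=2$, with the shared gain sequence known in advance to all terminals. A tuple with nonnegative rates is achievable if and only if it lies in the closure of $\mathcal K$.*

Achievability for both theorems is proved in Section III. The converses are in Sections IV and V.

For $K=1$, the rate function of [5] with $\rho_1^2+\rho_2^2=1$ is $r_1$ evaluated at $d_1=d$, $p_1=(\sqrt{Q-d}+\rho_1G\sqrt{P(G)})^2$ and $p_2=(\sqrt d+\rho_2G\sqrt{P(G)})^2$. In (1), every parameter may vary with the gain.

## III. Achievability Proof of Theorems 1 and 2

We use superposition with binning, as in [6], [8], and analyze it by soft covering [13].

**Lemma 1.** *For every $K$, each tuple with nonnegative rates in the closure of $\mathcal K$ is achievable.*

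*Proof.* The achievable set is closed. The profile with $A_0=Q+G^2$ and $A_j=d_j=Q$ for $1\le j\le K$ has unit power, $r_1>0$ and all other $r_j=0$. By mixing in a small fraction of it, we may assume that (1) holds with strict rate inequalities. Put
$$C_j=\tfrac12\mathbb E\log\frac{A_{j-1}+N_j}{A_j+N_j},\qquad I_k=\tfrac12\mathbb E\log\frac Q{d_k}.$$
These are finite, because $\sqrt{A_0}\le\sqrt Q+\sqrt\Pi$. Also $\sum_{j\le k}\mathbb Er_j=\sum_{j\le k}C_j-I_k$.

*Codebook.* Let $L_k$ be a uniform bit string of rate $I_k-I_{k-1}+\epsilon$. Pad the string $(M_1,L_1,\dots,M_K,L_K)$ and cut it into $K$ consecutive pieces. For small $\epsilon$, this can be done so that:

- piece $j$ is empty or has rate below $C_j$;
- the first $k$ pieces contain $(M_1,L_1,\dots,M_k,L_k)$, for every $k$.

For each value of the first $j$ pieces, draw an independent codeword $\mathbf W_j\sim\mathcal N(0,I)$. Draw $\Theta^n$ as part of the codebook.

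*Ideal experiment.* Choose the messages and the $L_k$ uniformly, and draw a fresh $\mathbf W_{K+1}\sim\mathcal N(0,I)$. In each coordinate, using that coordinate's profile, set
$$S=\sum_{j\le K+1}\sqrt{\delta_j}\,W_j,\qquad GX+S=\sum_{j\le K+1}\sqrt{p_j}\,W_j. \tag{2}$$
Receiver $k$ decodes pieces $1,\dots,k$ in turn. Averaged over codebooks, step $j$ sees independent Gaussian noise of variance $A_j+N_k\le A_j+N_j$, so its error probability vanishes. Both ends use the estimate $\sum_{j\le k}\sqrt{\delta_j}W_j$. The empirical distortions and power converge in probability to $\mathbb Ed_k$ and $\mathbb E[\Pi/G^2]$.

*Covering.* Fix the messages and condition on $(\mathbf G,\Theta^n)$. Let $q$ denote densities under (2) with independent Gaussian $W_j$. Given the codebook, the density of $\mathbf S$ is the average of $q(\mathbf s|\mathbf W_1,\dots,\mathbf W_K)$ over $(L_1,\dots,L_K)$. Keep a term only where
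$$q(\mathbf s|\mathbf W_1,\dots,\mathbf W_k)\le e^{n(I_k+\epsilon/2)}q(\mathbf s)\quad\text{for all }k.$$
By the law of large numbers, the expected discarded mass vanishes.

Two kept terms that share no piece are independent. Two that share exactly the first $k\ge1$ pieces have covariance at most $e^{n(I_k+\epsilon/2)}q(\mathbf s)^2$. Such pairs form a fraction at most $e^{-n(I_k+\epsilon)}$ of all pairs. The kept average thus has variance at most $Ke^{-n\epsilon/2}q(\mathbf s)^2$. Hence the expected total variation distance between the law of $\mathbf S$ and $\mathcal N(0,QI)$ tends to zero.

*Encoder.* Given the true state, the encoder samples the $L_k$ from their ideal posterior and solves (2) for $\mathbf W_{K+1}$ and $\mathbf X$. The statements in probability above carry over. Replace $\mathbf X$ by zero if its energy exceeds $n(P+\epsilon)$, and replace an estimate by zero if its energy exceeds $2nQ$. The normalized squared errors are then uniformly integrable, so the distortion bounds hold in expectation. Finally, fix a good realization of the codebook and of the encoder's randomness. ∎

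## IV. Converse Proof of Theorem 1

Lemmas 2–4 are also used in Section V. Write $V_i=G_iX_i+S_i$, so that the energy is $\sum_i\mathbb E[(V_i-S_i)^2/G_i^2]$. Take a sequence of codes for an achievable tuple, with $n\to\infty$ and $\epsilon\to0$.

**Lemma 2.** *There are finite-valued functions $U_1,\dots,U_K$ of the encoder's inputs with the following properties. Each $U_j$ determines $U_{j-1}$, where $U_0$ is constant. The numbers*
$$\bar r_j=\tfrac1n\big[I(U_j;\mathbf Y_j|U_{j-1},\mathbf G)-I(U_j;\mathbf S|U_{j-1},\mathbf G)\big],\qquad \bar d_j=\tfrac1n\operatorname{mmse}(\mathbf S|U_j,\mathbf G)$$
*satisfy*
$$\bar r_k\ge-o(1),\qquad \sum_{j\le k}\bar r_j\ge\sum_{j\le k}R_j-o(1),\qquad \bar d_k\le D_k+o(1).$$

*Proof.* We quantize the estimates, as suggested in [5]. At both ends, project each estimate onto the ball of radius $\sqrt{2nQ}$. Then round it to an $\epsilon\sqrt n$-net of that ball with at most $(1+2\sqrt{2Q}/\epsilon)^n$ points. Let $B_k$ be the encoder's result.

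Projection is a contraction and moves $\mathbf S$ by $o(n)$ in mean square. The two rounded estimates are bounded and agree with probability at least $1-\epsilon$. Hence $\mathbb E\|\mathbf S-B_k\|^2\le n(D_k+o(1))$.

Let $U_j=(M_1,B_1,\dots,M_j,B_j)$. Fano's inequality and degradedness give $H(U_j|\mathbf Y_j,\mathbf G)=o(n)$. Therefore $n\bar r_j=H(U_j|U_{j-1},\mathbf S,\mathbf G)-o(n)$. These entropies are nonnegative, and the first $k$ of them sum to $H(U_k|\mathbf S,\mathbf G)\ge H(M_1,\dots,M_k)$. ∎

Let $\mathbf Y(\tau)$ be $\mathbf V$ plus independent Gaussian noise with coordinate variances $\tau_i>0$. For a finite-valued $U$, let $J_i(\tau)$ be the $i$th diagonal entry of the Fisher information matrix of $\mathbf Y(\tau)$ given $U$, averaged over $U$. The next lemma is a standard form of Costa's concavity of entropy power [14].

**Lemma 3.** *Let $a_i=1/J_i(\tau)-\tau_i$. Then $0\le a_i\le\operatorname{mmse}(V_i|U)$, and $a_i$ does not increase when $U$ is refined. If $\tau'\ge\tau$ in all coordinates, or $\tau'\le\tau$ in all coordinates, then*
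$$\mathsf H(\mathbf Y(\tau')|U)-\mathsf H(\mathbf Y(\tau)|U)\le\sum_i\log\frac{a_i+\tau'_i}{a_i+\tau_i}.$$
*For scalar $\tau,\tau'$, the same statements hold for $J=\frac1n\sum_iJ_i$ and $a=1/J(\tau)-\tau$, with the upper bound $a\le\frac1n\operatorname{mmse}(\mathbf V|U)$. Moreover $J(\tau')\le1/(a+\tau')$ for $\tau'\ge\tau$.*

*Proof.* The first claims follow from convexity of Fisher information and the Cramér–Rao bound. For $\tau'\ge\tau$ and $0\le\theta\le1$, the Blachman–Stam inequality [15] gives
$$J_i(\tau')\le\theta^2J_i(\tau)+(1-\theta)^2/(\tau_i'-\tau_i),$$
with $\theta=1$ and no last term if $\tau_i'=\tau_i$. This survives averaging over $U$ and over $i$. Optimizing $\theta$ shows that $1/J_i(\tau)-\tau_i$ and $1/J(\tau)-\tau$ are nondecreasing in $\tau$. Now integrate de Bruijn's identity $\partial\mathsf H/\partial\tau_i=J_i$ from $\tau$ to $\tau'$. ∎

**Lemma 4.** *Let $O$ be an observation with $\mathsf H(\mathbf S|O)$ finite, and let $m_i>0$. From $O$ and fresh randomness one can generate $(\mathbf S',\mathbf W)$ such that $(O,\mathbf S')\sim(O,\mathbf S)$, the vector $\mathbf W\sim\mathcal N(0,I)$ is independent of all earlier variables, and*
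$$2\sum_i\frac{\mathbb E[S_i'W_i]}{\sqrt{m_i}}\ge2n+\mathsf H(\mathbf S|O)-\sum_i\log m_i .$$

*Proof.* Talagrand's inequality [16] says that any law $\mu$ has a coupling with $\mathcal N(0,I)$ whose mean squared distance is at most $2D(\mu\|\mathcal N(0,I))$. Apply it to the law of $(S_i/\sqrt{m_i})_i$ given $O$. After expanding both sides, the second moments cancel. Then average over $O$. ∎

From now on in this section, $G\equiv1$.

**Step 1: parameters of the code.** Let $A_0=\mathbb E\|\mathbf V\|^2/n$. For $j\ge1$, let $A_j$ be the scalar $a$ of Lemma 3 for $U=U_j$ and $\tau=N_j$. Both refining $U$ and lowering $\tau$ reduce $a$, so $A_0\ge\dots\ge A_K\ge0$. Put $\ell_0=Q$, and define $\ell_j$ for $j\ge1$ by equality at $\tau=N_j$ in
$$\tfrac1n\big[\mathsf H(\mathbf S|U_j)-\mathsf H(\mathbf Y(\tau)|U_j)\big]\ge\log\frac{\ell_j}{A_j+\tau}. \tag{3}$$
Then (3) holds for every $\tau>0$, by Lemma 3 for $j\ge1$ and by the maximum entropy bound for $j=0$. Consequently
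$$2\bar r_j\le\log\frac{\ell_j}{A_j+N_j}-\log\frac{\ell_{j-1}}{A_{j-1}+N_j}. \tag{4}$$
In the limit, any profile with these $A_j$ and with $\ell_j\le d_j\le\bar d_j$ therefore meets the rate and distortion conditions. It remains to find one of cost at most $P$.

**Step 2: the best coupling.** Define
$$\Gamma_j(\tau)=\tfrac1n\max\mathbb E\langle\mathbf Y',\mathbf S'\rangle ,$$
where the maximum is over joint laws with $(U_j,\mathbf Y')\sim(U_j,\mathbf Y(\tau))$ and $(U_j,\mathbf S')\sim(U_j,\mathbf S)$. This is continuous in $\tau\ge0$. With $c=\mathbb E\langle\mathbf V,\mathbf S\rangle/n$, the definition and Cauchy–Schwarz give
$$c\le\Gamma_K(0),\qquad \Gamma_j(\tau)\le\Gamma_{j-1}(\tau),\qquad|\Gamma_j(\tau)|\le\sqrt{Q(A_0+\tau)}. \tag{5}$$

**Lemma 5.** *Let $j\ge1$, $0\le\tau<\tau'$, $x=\sqrt{A_j+\tau}$ and $x'=\sqrt{A_j+\tau'}$. Then*
$$\Gamma_j(\tau')-\Gamma_j(\tau)\ge\sqrt{\ell_j}\,(x'-x).$$
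*If $\tau\ge N_j$, then also*
$$\Gamma_j(\tau')-\Gamma_j(\tau)\le\sqrt{\bar d_j}\,(x'-x).$$

*Proof.* By continuity, assume $\tau>0$. Define $\sigma\in(\tau,\tau')$ by $A_j+\sigma=xx'$. Take an optimal coupling at $\tau$, and add independent noise of variance $\sigma-\tau$ to obtain $\mathbf Y(\sigma)$. Let $O=(U_j,\mathbf Y(\sigma))$. Since $\mathsf H(\mathbf Y(\sigma)|\mathbf S,U_j)\ge n\log(\sigma-\tau)$, (3) gives
$$\mathsf H(\mathbf S|O)\ge n\log m,\qquad m=\frac{\ell_j(\sigma-\tau)}{A_j+\sigma}=\frac{\ell_j(x'-x)}{x'}.$$
Lemma 4 yields $\mathbb E\langle\mathbf S',\mathbf W\rangle\ge n\sqrt m$. The pair $(\mathbf Y(\sigma)+\sqrt{\tau'-\sigma}\,\mathbf W,\ \mathbf S')$ is admissible at $\tau'$. Its normalized correlation exceeds $\Gamma_j(\tau)$ by at least $\sqrt{(\tau'-\sigma)m}=\sqrt{\ell_j}(x'-x)$.

For the upper bound, condition on $U_j$. The density $q_t$ of $\mathbf Y(t)$ solves the continuity equation with velocity $-\frac12\nabla\log q_t$. The quadratic Wasserstein distance along such a curve is at most the integral of the $L^2$ norm of the velocity [17, Thm. 8.3.1]. By Minkowski's inequality and Lemma 3, we can thus couple $\mathbf Y(\tau)$ and $\mathbf Y(\tau')$, given $U_j$, so that
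$$\big(\mathbb E\|\mathbf Y(\tau')-\mathbf Y(\tau)\|^2\big)^{1/2}\le\tfrac12\int_\tau^{\tau'}\sqrt{nJ(t)}\,dt\le\sqrt n\,(x'-x).$$
Glue this to an optimal coupling at $\tau'$. The difference $\mathbf Y(\tau')-\mathbf Y(\tau)$ has conditional mean zero given $U_j$. By Cauchy–Schwarz, its expected inner product with $\mathbf S$ is at most $\sqrt{n\bar d_j}\cdot\sqrt n(x'-x)$. ∎

**Step 3: a chain of functions.** Let $f_0(x)=\sqrt Q\,x$. For $j\ge1$, put $x_j=\sqrt{A_j+N_j}$ and
$$f_j(x)=\begin{cases}\Gamma_j(x^2-A_j),&x\ge x_j,\\ \Gamma_j(N_j)-\sqrt{\ell_j}\,(x_j-x),&0\le x\le x_j.\end{cases}$$
By Lemma 5, all difference quotients of $f_j$ lie in $[\sqrt{\ell_j},\sqrt{\bar d_j}]$. In particular $\ell_j\le\bar d_j\le Q$. The lemma also gives $\Gamma_j(\tau)\le f_j(\sqrt{A_j+\tau})$ for all $\tau\ge0$. So (5) implies $c\le f_K(\sqrt{A_K})$ and, for $x\ge x_j$,
$$f_j(x)\le f_{j-1}\big(\sqrt{x^2+p_j}\big). \tag{6}$$

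The numbers $A_j,\ell_j,\bar d_j,c$ are bounded, and the $f_j$ are uniformly Lipschitz and locally bounded. Pass to a subsequence along which they all converge, and keep the same names for the limits. Then $\bar d_j\le D_j$ and $A_0+Q-2c\le P$. By (4) and Lemma 2,
$$\frac{\ell_j}{A_j+N_j}\ge\frac{\ell_{j-1}}{A_{j-1}+N_j}, \tag{7}$$
so every $\ell_j$ is positive.

Inequality (6) now extends to all $x\ge0$. Indeed, for $0<x<x_j$ the argument of $f_{j-1}$ lies in its linear part. By (7), the right side of (6) then has derivative
$$\frac{\sqrt{\ell_{j-1}}\;x}{\sqrt{x^2+p_j}}\le\sqrt{\frac{\ell_{j-1}(A_j+N_j)}{A_{j-1}+N_j}}\le\sqrt{\ell_j}=f_j'(x).$$

**Step 4: choosing the profile.** Let $\mathcal D_j$ be the compact convex set of sequences $Q=d_0\ge d_1\ge\dots\ge d_j$ with $\ell_i\le d_i\le\bar d_i$ for $1\le i\le j$. We claim that $\mathcal D_j$ is nonempty and that
$$f_j(x)\le\max_{\mathcal D_j}\Big[\sum_{i\le j}\sqrt{p_i\delta_i}+\sqrt{d_j}\,x\Big]\qquad\text{for all }x\ge0. \tag{8}$$
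This is clear for $j=0$. Assume it for $j-1$, and fix $x$. For $d\in\mathcal D_{j-1}$, $u\in[\sqrt{\ell_j},\sqrt{\bar d_j}]$ and $y\ge0$, put
$$\Lambda(d,u;y)=\sum_{i<j}\sqrt{p_i\delta_i}+\sqrt{d_{j-1}(y^2+p_j)}+u(x-y).$$
The slope bounds give $f_j(x)\le f_j(y)+\max_uu(x-y)$. With (6) and the induction hypothesis, this yields $f_j(x)\le\max_{d,u}\Lambda$ for every $y$.

The function $\Lambda$ is continuous, concave in $(d,u)$ on a compact convex set, and convex in $y$. By Sion's minimax theorem [18], some $(d,u)$ satisfies $f_j(x)\le\inf_y\Lambda(d,u;y)$. Now
$$\inf_{y\ge0}\Big[\sqrt{d_{j-1}(y^2+p_j)}-uy\Big]=\begin{cases}\sqrt{p_j(d_{j-1}-u^2)},&u^2\le d_{j-1},\\-\infty,&u^2>d_{j-1}.\end{cases}$$
The second case is impossible because $f_j(x)$ is finite. Setting $d_j=u^2$ proves (8).

Take $j=K$ and $x=\sqrt{A_K}$. We obtain a profile with $c\le\sum_{j\le K+1}\sqrt{p_j\delta_j}$, and hence $\Pi\le A_0+Q-2c\le P$. It has $d_k\le D_k$. Summing (4) and using $\ell_k\le d_k$ gives
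$$\sum_{j\le k}R_j\le\frac12\sum_{j\le k}\log\frac{A_{j-1}+N_j}{A_j+N_j}+\frac12\log\frac{\ell_k}Q\le\sum_{j\le k}r_j .$$
This proves Theorem 1. ∎

## V. Converse Proof of Theorem 2

With fading, the correlations of different coordinates carry different weights, and (7) has no coordinatewise analogue. We prove a weighted inequality instead.

Fix $\mu_1>\mu_2>0$, $\nu_1,\nu_2\ge0$ and $\omega>0$, and put $\lambda=\mu_1-\mu_2$. For $w>0$, let
$$L(w)=\max_{\text{profiles}}\big[2\mu_1r_1+2\mu_2r_2-\nu_1d_1-\nu_2d_2-w\Pi\big].$$
The maximum exists because the objective tends to $-\infty$ as $d_2\to0$ or $A_0\to\infty$.

**Lemma 6.** *Let $\mathbf S\sim\mathcal N(0,QI)$, a square-integrable $\mathbf V$ and a finite-valued $U_2$ have any joint law. Let $U_1$ be a function of $U_2$, and let $\mathbf Y_k=\mathbf Y(N_k)$. Define $\bar r_j,\bar d_j$ as in Lemma 2, without $\mathbf G$. Then, for all $w_1,\dots,w_n>0$,*
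$$n\big(2\mu_1\bar r_1+2\mu_2\bar r_2-\nu_1\bar d_1-\nu_2\bar d_2\big)-\sum_iw_i\,\mathbb E(V_i-S_i)^2\le\sum_iL(w_i). \tag{9}$$

*Proof.* Choose a maximizing profile for each coordinate. We suppress the coordinate index, and $\sum$ denotes a sum over coordinates.

**Step 1: optimality conditions.** The objective is a smooth function plus $w$ times the three concave terms $2\sqrt{p_j\delta_j}$, each taken to be $-\infty$ off the quadrant. Some profile has all $p_j,\delta_j>0$, so the sum and chain rules for supergradients apply [19, Thms. 23.8, 23.9].

A supergradient $(\alpha_j,\beta_j)$ of $2\sqrt{p_j\delta_j}$ has positive entries and $\alpha_j\beta_j\ge1$. Unless $p_j=\delta_j=0$, it also has $\alpha_j\beta_j=1$ and $\delta_j=\alpha_j^2p_j$. Stationarity in $A_0,A_1,A_2$ and in $d_1,d_2$ reads
$$\frac{\mu_1}{A_0+N_1}=w(1-\alpha_1),\quad \frac{\mu_1}{A_1+N_1}-\frac{\mu_2}{A_1+N_2}=w(\alpha_2-\alpha_1),\quad\frac{\mu_2}{A_2+N_2}=w(\alpha_3-\alpha_2), \tag{10}$$
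$$\frac\lambda{d_1}-\nu_1=w(\beta_1-\beta_2),\qquad\frac{\mu_2}{d_2}-\nu_2=w(\beta_2-\beta_3). \tag{11}$$
Since $\delta_3=d_2>0$, the number $b=\beta_3=1/\alpha_3$ satisfies $A_2=b^2d_2$.

We may assume $\alpha_2\beta_2=1$, by a channel enhancement in the spirit of [20]. Suppose instead that $\alpha_2\beta_2>1$. Then $(A_1,d_1)=(A_2,d_2)$. Lower $N_2$ in this coordinate, and adjust $\alpha_2$ to preserve the third equation of (10). The second is preserved too, because $A_1=A_2$. With $u=\mu_2/(wbd_2)$, at $N_2=0$ we would have $\alpha_2=(1-u)/b$ and $0<\beta_2\le b(1+u)$, so $\alpha_2\beta_2<1$. Hence the product equals 1 at some positive noise level. This change keeps $r_2=0$ and cannot decrease $\bar r_2$.

Write $\gamma=\alpha_2=1/\beta_2$. Then $\delta_2=\gamma^2p_2$, and $\gamma b<1$ by (10). Thus
$$N_*:=d_2/\gamma^2-A_2=d_1/\gamma^2-A_1>0 .$$

The *reference model* is (2) with independent standard Gaussian $W_j$, $U_1=\mathbf W_1$ and $U_2=(\mathbf W_1,\mathbf W_2)$. It gives equality in (9). We write $F\preceq F'$ when $F-F'$ is at most its value in the reference model. Such relations may be added, and constants may be dropped from them.

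**Step 2: re-coupling given $U_2$.** Put $\kappa=bd_2/(A_2+N_2)$ and $m=d_2(1-\gamma b)$. The last equations in (10) and (11) become
$$\mu_2=wm/\kappa,\qquad\nu_2=w(1-\gamma b)(1/\kappa-1/\gamma). \tag{12}$$
Hence $\gamma\ge\kappa$. The number $\theta=b(\gamma-\kappa)$ satisfies $0\le\theta<N_2/(A_2+N_2)$ and $\mu_2\theta/d_2=\nu_2\gamma b$.

Let $Z=Y_2-V$. In each coordinate, take a centered $\xi$ jointly Gaussian with $Z$, with
$$\mathbb E\xi^2=(1-\theta)d_2,\qquad\mathbb E[\xi Z]=\sqrt\theta\,bd_2 .$$
The pairs $(Z,\xi)$ are independent of each other and of $(U_2,\mathbf V,\mathbf S)$. They are nondegenerate by the bound on $\theta$. Define
$$\tilde S=S-\mathbb E[S|U_2],\qquad\Xi=\sqrt\theta\,\tilde S-\xi,\qquad O=(U_2,\mathbf Y_2,\boldsymbol\Xi),\qquad e=S-\mathbb E[S|O].$$
In the reference model, $\Xi$ has variance $d_2$ and is independent of $(U_2,\mathbf Y_2)$. The error $e$ there has variance $m$ and equals
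$$e_0:=(1-\gamma b)\tilde S-\kappa Z+\sqrt\theta\,\xi .$$

Generate $(\mathbf S',\mathbf W)$ from $O$ by Lemma 4. In the reference model take $S'=\mathbb E[S|O]+\sqrt m\,W$, which gives equality in that lemma. Set
$$Y_*=V+\big(\kappa Z-\sqrt\theta\,\xi+\sqrt m\,W\big)/\gamma .$$
In the reference model, $S'-\gamma Y_*$ is a function of $U_2$. Since $\delta_2=\gamma^2p_2$, it is in fact a function of $U_1$. Comparing conditional variances there shows that $Y_*-V$ has variance $N_*$. In every model, $Y_*-V$ is Gaussian with this variance and is independent of $(U_2,\mathbf V)$.

The chain rule gives
$$\mathsf H(\mathbf S|O)\ge\mathsf H(\mathbf S|U_2)+\mathsf H(\mathbf Z,\boldsymbol\xi)-\mathsf H(\mathbf Y_2|U_2)-\mathsf H(\boldsymbol\Xi).$$
The maximum entropy bound and concavity of the logarithm give $\mathsf H(\boldsymbol\Xi)\preceq\sum\theta\,\mathbb E\tilde S^2/d_2$. Both steps are tight in the reference model. With Lemma 4, we get
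$$\mu_2\big[\mathsf H(\mathbf S|U_2)-\mathsf H(\mathbf Y_2|U_2)\big]\preceq\sum\Big(\frac{2\mu_2}{\sqrt m}\mathbb E[S'W]+\nu_2\gamma b\,\mathbb E\tilde S^2\Big). \tag{13}$$

Next we compute the new correlation. In products with $V$, $Z$ or $\xi$, we may replace $S'$ by $\mathbb E[S|O]=S-e$. Orthogonality of $e$ to functions of $O$ gives $\mathbb E[eV]=-\mathbb E[eZ]$, $\mathbb E[e\tilde S]=\mathbb Ee^2$ and $\mathbb E[e\xi]=\sqrt\theta\,\mathbb Ee^2$. With $\chi=\mathbb E[eZ]+b\,\mathbb Ee^2$, it follows that
$$\gamma\,\mathbb E[S'Y_*]=\gamma\,\mathbb E[SV]+(\gamma-\kappa)\chi+\sqrt m\,\mathbb E[S'W],\qquad\mathbb E[ee_0]=\mathbb Ee^2-\kappa\chi .$$
The squares $\mathbb E(e-e_0)^2$ and $\mathbb E(S'-\mathbb E[S|O]-\sqrt m\,W)^2$ are nonnegative, and vanish in the reference model. Expanding them gives
$$2\kappa\chi\ge\mathbb Ee^2-\mathbb Ee_0^2\ge2\sqrt m\,\mathbb E[S'W]-m-\mathbb Ee_0^2 .$$
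Here $\mathbb Ee_0^2$ equals $(1-\gamma b)^2\mathbb E\tilde S^2$ plus a constant. Substituting and using (12),
$$\frac{2\mu_2}{\sqrt m}\mathbb E[S'W]-\nu_2(1-\gamma b)\mathbb E\tilde S^2\preceq2w\big(\mathbb E[S'Y_*]-\mathbb E[SV]\big).$$
Together with (13), this proves
$$\mu_2\big[\mathsf H(\mathbf S|U_2)-\mathsf H(\mathbf Y_2|U_2)\big]-n\nu_2\bar d_2\preceq2\sum w\big(\mathbb E[S'Y_*]-\mathbb E[SV]\big). \tag{14}$$

**Step 3: a virtual receiver given $U_1$.** Put
$$N_0=\max\Big\{N_1,\ N_*+\frac\lambda{w\gamma}\Big\},\qquad t_k=\frac1{A_1+N_k},\qquad\eta=\lambda t_0+\mu_2t_2-\mu_1t_1 .$$
By (10), $\eta=\lambda t_0-w(\gamma-\alpha_1)$. We claim that $\eta\ge0$. If $N_0=N_1$, then $\eta=\mu_2(t_2-t_1)\ge0$. Otherwise, (11) gives
$$w\gamma-\lambda t_0=\frac w{\beta_1+\nu_1/w}\le w\alpha_1 ,$$
which proves the claim.

Let $Y_0$ be $Y_*$ plus fresh Gaussian noise of variance $N_0-N_*$. Let $y$ and $s$ be $Y_*$ and $S'$ centered at their conditional means given $U_1$. In the reference model $s=\gamma y$.

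Apply Lemma 3 with $U=U_1$ and $\tau=N_1$, once with $\tau'=N_0\ge N_1$ and once with $\tau'=N_2\le N_1$. Write $\Delta=a-A_1$, so that $\Delta\le\mathbb Ey^2-N_*-A_1$. By Jensen's inequality,
$$\lambda\log(1+t_0\Delta)+\mu_2\log(1+t_2\Delta)-\mu_1\log(1+t_1\Delta)\le\mu_1\int_{t_1}^{t_1+\eta/\mu_1}\frac{\Delta\,dt}{1+t\Delta}\le\eta\Delta .$$
The reference model has $\Delta=0$ and equality throughout. Hence
$$\lambda\mathsf H(\mathbf Y_0|U_1)+\mu_2\mathsf H(\mathbf Y_2|U_1)-\mu_1\mathsf H(\mathbf Y_1|U_1)\preceq\sum\eta\,\mathbb Ey^2. \tag{15}$$

Next, $(U_1,\mathbf S')\sim(U_1,\mathbf S)$ and $\mathsf H(\mathbf Y_0|\mathbf S',U_1)\ge\sum\log(N_0-N_*)$. In the reference model, the regression of $S'$ on $Y_0$ given $U_1$ has coefficient $\kappa'=d_1t_0/\gamma$ and error variance $m'=d_1t_0(N_0-N_*)$. The maximum entropy bound therefore gives
$$\mathsf H(\mathbf S|U_1)-\mathsf H(\mathbf Y_0|U_1)\preceq\mathsf H(\mathbf S'|\mathbf Y_0,U_1)\preceq\sum\frac{\mathbb E(s-\kappa'y)^2}{m'}. \tag{16}$$
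Comparing coefficients shows that
$$\frac{(s-\kappa'y)^2}{m'}=\frac{s^2}{d_1}-t_0y^2+\frac{(s-\gamma y)^2}{\gamma^2(N_0-N_*)}.$$
By the choice of $N_0$, we have $\lambda/(\gamma^2(N_0-N_*))\le w/\gamma$. Add $\lambda$ times (16) to (15), and use (11) and the second expression for $\eta$:
$$\begin{aligned}\lambda\mathsf H(\mathbf S|U_1)+\mu_2\mathsf H(\mathbf Y_2|U_1)-\mu_1\mathsf H(\mathbf Y_1|U_1)-n\nu_1\bar d_1&\preceq\sum w\,\mathbb E\big[\alpha_1y^2+\beta_1s^2-2sy\big]\\&\preceq\sum w\big(\alpha_1\mathbb EV^2-2\,\mathbb E[S'Y_*]\big).\end{aligned} \tag{17}$$
The last step adds back the conditional means. This is valid because $\alpha_1\beta_1\ge1$ makes the quadratic form nonnegative. It is tight in the reference model because $\alpha_1p_1+\beta_1\delta_1=2\sqrt{p_1\delta_1}$.

**Step 4: summation.** The maximum entropy bound and the first equation of (10) give
$$\mu_1\mathsf H(\mathbf Y_1)\preceq\sum w(1-\alpha_1)\mathbb EV^2 .$$
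Add this to (14) and (17). The terms $\mathbb E[S'Y_*]$ cancel. Since $\mathsf H(\mathbf S)$ and $\mathbb ES^2$ are fixed, the result says that the left side of (9) is at most its reference value $\sum_iL(w_i)$. ∎

To finish the converse, apply Lemma 6 conditionally on $\mathbf G$, with $w_i=\omega/G_i^2$. Averaging and using Lemma 2, every achievable tuple satisfies
$$2\mu_1R_1+2\mu_2R_2-\nu_1D_1-\nu_2D_2-\omega P\le\mathbb EL(\omega/G^2). \tag{18}$$

Select the maximizing profile measurably in $G$. Comparison with the profile $A_j=d_j=Q$ shows that
$$\omega\Pi/G^2+\mu_2\log(Q/d_2)\le\text{const}+\mu_1\log(1+G^2)+\mu_1\log(1+\Pi/G^2).$$
So $\Pi/G^2$ and $\log(Q/d_2)$ are integrable. The right side of (18) is therefore finite, and equals the maximum of the left side over $\mathcal K$.

A point outside the closure of the convex set $\mathcal K$ is strictly separated from it by a linear functional. By the form of (1), this functional is the left side of (18) with $\mu_1\ge\mu_2\ge0$ and $\nu_1,\nu_2,\omega\ge0$. Adding a small multiple of a functional with $\mu_1>\mu_2>0$ and $\omega>0$ preserves strict separation. By (18), the point is not achievable. This proves Theorem 2. ∎

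**Example.** Take two receivers, no fading, zero rates and $P>0$. Without CR, the uncoded input $X=\sqrt{P/Q}\,S$ is optimal for both receivers at once [3]. With CR, let $D^*$ be the least distortion that receiver 1 could achieve alone. Then $D_1=D^*$ forces $D_2\ge D^*$, however small $N_2>0$ is.

To see this, take a profile from Theorem 1 and suppose that $d_2<D^*$. Deleting $(A_2,d_2)$ gives a one-receiver profile, of cost $\Pi'\le\Pi$ by Cauchy–Schwarz. Hence $d_1=D^*$. If $r_1>0$ or $\Pi'<P$, a small change in $(A_0,A_1)$ would make both inequalities strict, and $d_1$ could then be lowered. So $r_1=0$ and $\Pi'=\Pi$. Equality in Cauchy–Schwarz gives $A_2/d_2=A_1/d_1$. This makes $r_2<0$, which contradicts $r_1+r_2\ge0$.

## VI. Conclusion

Layered Gaussian codes achieve the entire CR region of the state-dependent Gaussian broadcast channel for any number of receivers without fading. They also do so for two receivers with a shared gain known in advance. For three or more receivers with fading, we have proved only the inner bound of Lemma 1. If the transmitter learns the gains causally, Theorem 2 remains an outer bound. Receiver-dependent gains are not treated here.
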